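# Optimal gradient-free algorithms for saddle point problems under overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to solve a smooth, strongly monotone stochastic saddle point problem from function values when all samples share the solution. Let $d$ be the dimension and $\kappa$ the condition number. With two-point feedback the minimax complexity is $\widetilde\Theta(d\kappa\min\{\kappa,d\})$. For bilinear coupling it drops to $\widetilde\Theta(d\kappa\min\{\kappa,\sqrt d\})$. For bilinear coupling and $6\le m\le d$ values per sample it is $\Theta\big(\frac dm\kappa\min\{\kappa,\sqrt{d/m}\}\ln\frac1\varepsilon\big)$, with no logarithmic gap. Gradients give $\widetilde O(\kappa)$, so the usual rule that function values cost a factor $d$ fails for these problems. The upper bounds use an extragradient step performed with two function values. The lower bounds cover all randomized methods and follow from Hardy's inequality applied to the posterior distribution.

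## 1 Introduction

Black-box optimization deals with objectives that can be evaluated but not differentiated. Its standard stochastic model is two-point or multi-point feedback, in which each sample function is evaluated at a few points (Agarwal et al., 2010).

Algorithms for this model are usually obtained by inserting a finite-difference estimator into a first-order method. In convex minimization this multiplies the complexity by $d$ (Nesterov and Spokoiny, 2017), or by $d/m$ with $m$ values per sample. Duchi et al. (2015) proved matching lower bounds.

Statkevich et al. (2024) applied this approach to overparametrized saddle point problems (SPP). They start from same-sample stochastic extragradient (Mishchenko et al., 2020; Gorbunov et al., 2022), which needs $\widetilde O(\kappa)$ samples when the noise vanishes at the solution. For this case they state a gradient-free complexity of $\widetilde O(d+\kappa)$, using four values per sample. They give no lower bound.

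The closest lower bounds concern other models. Dorn et al. (2026) treat exact values of one fixed saddle function, and their bounds are at most quadratic in $d$. Novoselov et al. (2026) obtain first-order rates under the strong growth condition, which is stronger than having a common solution.

We find the optimal oracle complexity of the overparametrized problem. A rate linear in $\kappa$ is attainable, but with two-point feedback its price is $d^2$ in general and $d^{3/2}$ for bilinear coupling.

### 1.1 Contributions

- **Extragradient from two values.** We give a two-point method with complexity $\widetilde O(d^2\kappa)$ (Theorem 1). Descent-ascent gives $\widetilde O(d\kappa^2)$.
- **Matching lower bound.** The better of these two methods is optimal up to logarithms (Theorem 3). At $\kappa=d$, order $d^3/\ln d$ samples are needed even for constant accuracy.
- **Bilinear coupling.** We determine the trade-off between samples and values per sample (Theorems 2 and 4). With two-point feedback, nonlinear coupling is polynomially harder than bilinear coupling.

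**Table 1.** Number of samples needed for $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$, where $\ell=\ln(R^2/\varepsilon)$.

| Coupling | Feedback per sample | Complexity | Reference |
|---|---|---|---|
| general | two gradients | $O(\kappa\ell)$ | Gorbunov et al. (2022) |
| general | two-point | $\widetilde\Theta(d\kappa\min\{\kappa,d\})$ | Theorems 1, 3 |
| bilinear | two-point | $\widetilde\Theta(d\kappa\min\{\kappa,\sqrt d\})$ | Theorems 2, 4 |
| bilinear | $6\le m\le d$ values | $\Theta(\frac dm\kappa\min\{\kappa,\sqrt{d/m}\}\ell)$ | Theorems 2, 4 |
| general | $2\le m\le d/\kappa^2$ values | $\Theta(\frac dm\kappa^2\ell)$ | Example 1, Theorem 4 |

Several ingredients are known. Separating the iterate from the solution by the operator at a trial point underlies the method of Solodov and Svaiter (1999). Our bilinear direction is a sketched form of the symplectic gradient adjustment of Balduzzi et al. (2018). Accumulating Fisher information is the van Trees method (Gill and Levit, 1995). Hiding the flat directions of a convex function by a Gaussian matrix is related to the one-point lower bounds of Rajaraman and Han (2026). Bernoulli masking of samples is standard; see Novoselov et al. (2026).

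### 1.2 Paper organization

Section 2 states the assumptions and a convergence lemma. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 concludes. The proofs are in the Appendix.

### 1.3 Notations

Norms are Euclidean for vectors and spectral for matrices, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides logarithms of $d$, $\kappa$ and $R^2/\varepsilon$. Symbols introduced in a proof are local to it.

## 2 Stochastic algorithm with a corrected direction

### 2.1 Preliminaries

Consider
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\mathbb E f_\xi(x,y),\qquad z=(x,y),\quad d=d_x+d_y,\quad F_\xi=(\nabla_xf_\xi,-\nabla_yf_\xi).$$

**Assumption 1 (Lipschitzness).** Every $F_\xi$ is $L$-Lipschitz.

**Assumption 2 (Overparametrization).** There is a point $z^*$ with $\|z^*\|\le R$ and $F_\xi(z^*)=0$ for all $\xi$.

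**Assumption 3 (Strong monotonicity at the solution).** There are $\mu_\xi\ge0$ with $\mathbb E\mu_\xi\ge\mu$ such that $\langle F_\xi(z),z-z^*\rangle\ge\mu_\xi\|z-z^*\|^2$ for all $z$.

This is the setting of Statkevich et al. (2024) with zero variance at the solution and $\mu_\xi\ge0$. Throughout, $\kappa=L/\mu\ge4$ and $\varepsilon\le R^2/4$. We write
$$M(z)=\mathbb E\langle F_\xi(z),z-z^*\rangle\ge\mu\|z-z^*\|^2,\qquad H(z)=\mathbb E\|F_\xi(z)\|^2\le L^2\|z-z^*\|^2 .$$

**Definition 1 (Bilinear coupling).** The problem is bilinearly coupled if $f_\xi(x,y)=h^x_\xi(x)+x^\top A_\xi y-h^y_\xi(y)$ with convex $h^x_\xi,h^y_\xi$.

### 2.2 Convergence rate

Let $\Pi_R$ be the projection onto the ball $\|z\|\le R$. All our algorithms have the form
$$z^0=0,\qquad z^{k+1}=\Pi_R\big(z^k-\gamma\,\tilde g(z^k)\big),\tag{1}$$
where $\tilde g$ approximates a random direction $g$ drawn afresh at each step.

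**Lemma 1.** Let $0<\gamma\le1/\mu$. Suppose that for all $\|z\|\le R$ we have $\|\tilde g-g\|\le\mu\sqrt\varepsilon/6$ and
$$\langle\mathbb Eg(z),z-z^*\rangle\ \ge\ \tfrac12M(z)+\gamma\,\mathbb E\|g(z)\|^2-\tfrac{\mu\varepsilon}{16}.\tag{2}$$
Then $\mathbb E\|z^k-z^*\|^2\le\varepsilon$ for all $k\ge\frac2{\gamma\mu}\ln\frac{2R^2}\varepsilon$.

In minimization with convex samples, $H\le LM$, so $M$ pays for the variance of an unbiased direction. For SPP, $H$ can be as large as $\kappa LM$. We therefore add a correction whose inner product with $z-z^*$ is proportional to $H$.

## 3 Gradient-free algorithms for SPP

### 3.1 Definitions

**Definition 2 (Oracle).** In each round a fresh independent $\xi$ is drawn. With *$m$-value feedback*, the method receives exact values of $f_\xi$ at $m$ points chosen one after another. With *two-point feedback*, it chooses two points at once and receives both values. The sample is then discarded. The complexity $N$ is the number of rounds.

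To obtain $\tilde g$ from $g$, we replace every inner product $\langle F_\xi(w),e\rangle$ by
$$\frac{f_\xi(w+\tau(e_x,-e_y))-f_\xi(w)}\tau,\tag{3}$$
which has error at most $L\tau\|e\|^2/2$. We fix
$$\theta_0=\frac{\mu\sqrt\varepsilon}d,\qquad\theta_1=5LR,\qquad\Lambda=\ln\frac{\theta_1}{\theta_0},\qquad\tau=\frac{\mu\sqrt\varepsilon}{24\Lambda d^{3/2}L}.$$

**Example 1 (Descent-ascent).** Let $P$ project onto a uniformly random set of $k$ coordinates. Put $\omega=d/k$ and $g_0=\omega PF_\xi(z)$. This costs $k+1$ values, and
$$\langle\mathbb Eg_0,z-z^*\rangle=M,\qquad\mathbb E\|g_0\|^2=\omega H.$$
So (2) holds with $\gamma=\mu/(2\omega L^2)$, and $N=O(\omega\kappa^2\ell)$. For $k=1$ this is a two-point method.

### 3.2 Gated extragradient algorithm

Let $\varphi_\theta(s)=\min\{(s-\theta)_+,\theta\}$.

**Algorithm 1.** Repeat the following with $\gamma=1/(2000\Lambda Ld^2)$.

1. Form $g_0$ with $k=1$ from one sample.
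2. Draw independently $u,v$ uniform on the unit sphere and $\theta$ with density $1/(\Lambda\theta)$ on $[\theta_0,\theta_1]$.
3. From a second sample $\xi$, form
$$g_1=\Lambda d\ \varphi_\theta\Big(\big\langle F_\xi\big(z-\tfrac\theta{100L}u\big),\,u+v\big\rangle\Big)\,v .$$
4. Take step (1) with $g=g_0+g_1$, computed by (3).

The extrapolation along $-u$ is blind. On average over $v$, the vector $g_1$ is a nonnegative multiple of the operator at the extrapolated point. The nonlinearity $\varphi_\theta$ gives more weight to extrapolations that happened to go the right way. A single directional derivative thus tests the extrapolation and also estimates the operator.

**Theorem 1.** Under Assumptions 1–3, the better of Example 1 and Algorithm 1 attains $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ with two-point feedback and
$$N=O\big(d\kappa\min\{\kappa,\ d\Lambda\}\,\ell\big).$$

### 3.3 Convergence in terms of the bilinear coupling

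Put $B_\xi=\begin{pmatrix}0&A_\xi\\-A_\xi^\top&0\end{pmatrix}$. With $m\ge6$ values, take $k=\lfloor m/3\rfloor-1$ and an independent copy $Q$ of $P$. From a single sample form
$$g=g_0+\frac{\sqrt\omega}L\,QB_\xi^\top g_0 .\tag{4}$$

With two-point feedback, let $(\Pi,\Pi')$ be the projections onto the $x$ and $y$ blocks, in random order. In Algorithm 1 replace $g_1$ by
$$g_2=\Lambda d\ \varphi_\theta\Big(\big\langle F_\xi\big(z+\tfrac\theta\lambda\Pi'v\big),\,\Pi u\big\rangle\Big)\,v,\qquad\lambda=C_1L\sqrt{\Lambda/d},\tag{5}$$
where $C_1$ is a large absolute constant. The stepsizes are given in the proof.

**Theorem 2.** Let Assumptions 1–3 hold with bilinear coupling. Then $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ is attained

(a) with $m$-value feedback, $6\le m\le d$, and $N=O\big(\frac dm\kappa\min\{\kappa,\sqrt{d/m}\}\,\ell\big)$;

(b) with two-point feedback and $N=O\big(d\kappa\min\{\kappa,\sqrt d\,\Lambda^{3/2}\}\,\ell\big)$.

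Lemma 1 and Theorems 1 and 2 are proved in Appendix A.3.

## 4 Lower bounds

In this section $d_x=d_y=n$ and $\varepsilon\le cR^2$. A method is any measurable randomized procedure with $N$ rounds. Its queries, memory and computation are unrestricted. The hard samples are globally $\mu_\xi$-strongly convex-concave, which is more than the upper bounds need.

### 4.1 General coupling

**Theorem 3.** Suppose a method with two-point feedback attains $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ on all problems with convex-concave samples satisfying Assumptions 1–3. Then
$$N\ge c\,d\kappa\min\Big\{\kappa,\frac d{\ln d}\Big\}.$$

*Sketch of the proof (see Appendix A.4).* The noise lies in the range of a hidden Gaussian matrix, and $x^*$ is orthogonal to this range. The point $y^*$ stays invisible until a query is well correlated with a weak linear signal. The method must either average the noise away, which takes $d\kappa^2$ rounds, or learn the range, which takes about $d^3$. The log-determinant of a posterior Fisher matrix controls both strategies and all their combinations.

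### 4.2 Bilinear coupling

**Theorem 4.** Let $1\le m\le d$. Suppose a method with $m$-value feedback attains $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ on all problems with convex-concave quadratic samples satisfying Assumptions 1–3. Then
$$N\ge c\,\frac dm\,\kappa\min\Big\{\kappa,\sqrt{\frac dm}\Big\}\ln\frac{R^2}\varepsilon .$$

*Sketch of the proof (see Appendix A.5).* The noise vanishes at $z^*$, so the information in a round has no uniform bound. It scales as $r^{-2}$, where $r$ is a distance from the solution to the span of the queries. Hardy's inequality bounds $\mathbb Er^{-2}$ by the Fisher information already collected. That information therefore grows at most geometrically.

### 4.3 Comparison with the earlier estimate

For $\kappa\ge d$ and zero variance at the solution, Theorem 2 of Statkevich et al. (2024) prescribes a batch of constant size and states a complexity of $\widetilde O(\kappa)$. With batch size one their method uses 4-value feedback, so Theorem 4 forces $\Omega(d^{3/2}\kappa\ell)$ samples. The discrepancy arises because their reduction uses the Lipschitz constant $L$ for the randomized estimator, whose constant can be $dL$.

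Passing to finite sums with uniform sampling does not remove the obstruction. For $n\ge16m$ our proof gives failure with constant probability. Replacing the sample law by $n'$ independent draws changes the law of the transcript by at most $N^2/n'$ in total variation, and the average of the $\mu_\xi$ tends to $\mu$ as $n'\to\infty$.

## 5 Conclusion

We determined the two-point complexity of overparametrized SPP up to logarithms, for general and for bilinear coupling. For bilinear coupling and $6\le m\le d$ values we determined it up to constants.

The results concern fresh samples, exact values and an exact common solution. For general coupling with $m\ge3$ values, the bounds match when $d\ge m\kappa^2$. For fixed $m\ge3$ and large $\kappa$, the exponent of $d$ lies between $3/2$ and $2$, and we leave its value open.

## A Appendix

### A.1 Basic inequalities

Let $v$ be uniform on the unit sphere and $b$ uniform in the unit ball of $\mathbb R^d$.

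**(F1)** For Lipschitz $\varphi$, the divergence theorem gives $d\,\mathbb E[\varphi(s+\langle q,v\rangle)v]=\mathbb E[\varphi'(s+\langle q,b\rangle)]\,q$ (Flaxman et al., 2005).

**(F2)** We have $\mathbb P(\langle q,v\rangle>t\|q\|)\le e^{-dt^2/2}$, and the same holds for $b$. A standard Gaussian $n\times n'$ matrix has norm above $\sqrt n+\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $\pi$ be a density on $\mathbb R^n$ with finite variance, $\sqrt\pi\in W^{1,2}$ and Fisher matrix $\mathcal F(\pi)=\mathbb E_\pi[\nabla\ln\pi\,\nabla\ln\pi^\top]$. Its entropy is at least $\frac12\ln\det(\mathcal F(\pi)^{-1})$ plus the entropy of $\mathcal N(0,I_n)$. This is Stam's inequality (see Carlen, 1991) after a linear change of variables.

**(F4)** Suppose an event depending on $(X,Y)$ has probability at most $q$ under the product of the marginals. By Fano's inequality, its probability under the joint law is at most $(I(X;Y)+\ln2)/\ln(1/q)$.

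### A.2 Auxiliary results

**Lemma A.1 (Gate).** Let $s\le4LR$, $|e(\theta)|\le\theta/50$ and $I(\theta)=\mathbf 1\{\theta<s+e(\theta)<2\theta\}$. Then $I=0$ for $\theta>\theta_1$, and
$$0.47s_+\le\int_0^\infty I\,d\theta\le0.53s_+,\qquad\int_0^\infty\theta I\,d\theta\le s_+^2,\qquad\int_0^\infty\varphi_\theta(s+e(\theta))^2\frac{d\theta}\theta\le s_+^2 .$$

*Proof.* Everything vanishes if $s\le0$. Otherwise $I=1$ on $(s/1.98,s/1.02)$ and $I=0$ outside $(s/2.02,s/0.98)$. Also $\varphi_\theta(s+e(\theta))$ is at most $\theta$ and vanishes for $\theta\ge s/0.98$. Integrating gives the claims. ∎

**Lemma A.2 (Weighted Hardy inequality).** Let $\psi\in W^{1,2}(\mathbb R^k)$ and $0\le a<k-2$. Let $\beta\ge0$ be such that $t\mapsto t^a\beta(th)$ is nondecreasing on $(0,\infty)$ for every $h$. Then
$$\int\frac{\beta\psi^2}{\|h\|^2}\,dh\le\frac4{(k-a-2)^2}\int\beta\|\nabla\psi\|^2dh .$$

*Proof.* Put $q=k-a-2$. On almost every ray, $\psi$ is locally absolutely continuous and $\int\psi^2t^{k-1}dt<\infty$. For $t_0>0$, integration by parts gives $q\int_{t_0}^\infty\psi^2t^{q-1}\le2\int_{t_0}^\infty|\psi\psi'|t^q$. By Cauchy–Schwarz,
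$$\int_{t_0}^\infty\psi^2t^{q-1}dt\le\frac4{q^2}\int_{t_0}^\infty(\psi')^2t^{q+1}dt,$$
and this extends to $t_0=0$ by monotone convergence. On the ray, $t^a\beta$ is almost everywhere a nonnegative mixture of indicators of half-lines $(t_0,\infty)$. Integrate over this mixture and then over rays. ∎

Call a set *thin* if it is a finite union of subspaces of codimension at least 2. Call a density $\pi$ *regular* if $\sqrt\pi$ is $C^1$ outside a thin set and has a square integrable gradient. Almost every line parallel to an axis misses a thin set, so in that case $\sqrt\pi\in W^{1,2}$.

**Lemma A.3 (Chain rule).** Let $\vartheta$ have a regular density $\pi$. Let an observation $o$ have density $\mathcal L(o|\vartheta)$, which for each $o$ is positive and $C^1$ in $\vartheta$ outside a thin set. Suppose $s=\nabla_\vartheta\ln\mathcal L$ satisfies $\mathbb E\|s\|^2<\infty$. Then the posterior $\pi^+$ is almost surely regular, and
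$$\mathbb E\mathcal F(\pi^+)=\mathcal F(\pi)+\mathbb E[ss^\top].$$

*Proof.* We have $\nabla\ln\pi^+=\nabla\ln\pi+s$, which gives regularity. Off the thin set of $\pi$ and where $\pi>0$, the function $\int\|\nabla_\vartheta\mathcal L\|\,do$ is locally integrable. By Fubini's theorem we may differentiate $\int\mathcal L\,do=1$ weakly there. Hence $\mathbb E[s|\vartheta]=0$, and the cross terms vanish. ∎

### A.3 Gradient-free algorithms: missing proofs

**Proof of Lemma 1.** Put $r_k=\|z^k-z^*\|$ and $\delta=\mu\sqrt\varepsilon/6$. Projection does not increase the distance to $z^*$. Hence, given $z^k$,
$$\mathbb Er_{k+1}^2\le r_k^2-2\gamma\langle\mathbb Eg,z^k-z^*\rangle+2\gamma\delta r_k+2\gamma^2\mathbb E\|g\|^2+2\gamma^2\delta^2 .$$
Using (2), $2\delta r_k\le\mu r_k^2/2+2\delta^2/\mu$ and $\gamma\le1/\mu$, we get
$$\mathbb Er_{k+1}^2\le(1-\gamma\mu/2)r_k^2+\gamma\mu\varepsilon/4.$$
Thus $\mathbb Er_k^2\le e^{-\gamma\mu k/2}R^2+\varepsilon/2$. ∎

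The function $\varphi_\theta$ is 1-Lipschitz, and (4) applies to $g_0$ a linear map of norm at most $1+\sqrt\omega$. So all our directions satisfy $\|\tilde g-g\|\le4\Lambda d^{3/2}L\tau=\mu\sqrt\varepsilon/6$. The $\kappa^2$ branches of Theorems 1 and 2 follow from Example 1. It remains to verify (2) for the other branches. Fix $\|z\|\le R$ and $\xi$, and write $F=F_\xi(z)$, so that $\|F\|\le2LR$.

**Proof of Theorem 1.** Put $w=z-\frac\theta{100L}u$, so $\|F_\xi(w)-F\|\le\theta/100$. Let $b$ be independent and uniform in the ball. Put $a=\langle F,u\rangle$ and $s=\langle F,u+b\rangle$. By (F1),
$$\mathbb Eg_1=\mathbb E\int_{\theta_0}^{\theta_1}I\,F_\xi(w)\frac{d\theta}\theta,\qquad I=\mathbf 1\{\theta<\langle F_\xi(w),u+b\rangle<2\theta\}.$$
By Assumption 3,
$$\langle F_\xi(w),z-z^*\rangle\ge\langle F_\xi(w),z-w\rangle\ge\frac\theta{100L}\Big(a-\frac\theta{100}\Big).$$
Lemma A.1 applies to $I$ and $s$. It gives
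$$100L\langle\mathbb Eg_1,z-z^*\rangle\ge\mathbb E\big[\tfrac12as_+-0.03|a|s_+-0.01s_+^2-\theta_0|a|\big].$$

We have $\mathbb Ea^2=\|F\|^2/d$. The symmetry $(u,b)\mapsto(-u,-b)$ gives $\mathbb E[as_+]=\|F\|^2/(2d)$ and $\mathbb Es_+^2\le\|F\|^2/d$. Also $\theta_0|a|\le0.01a^2+25\theta_0^2$. So the right side is at least $\|F\|^2/(5d)-25\theta_0^2$.

The last bound of Lemma A.1 gives
$$\mathbb E\|g_1\|^2\le\Lambda d^2\,\mathbb E\langle F,u+v\rangle_+^2=\Lambda d\|F\|^2.$$
Averaging over $\xi$ and adding $g_0$, we obtain
$$\langle\mathbb Eg,z-z^*\rangle\ge M+\frac H{500Ld}-\frac{\theta_0^2}{4L},\qquad\mathbb E\|g\|^2\le4\Lambda dH .$$
Since $\theta_0^2/(4L)\le\mu\varepsilon/16$, condition (2) holds. ∎

**Proof of Theorem 2.** Let $h=h^x_\xi+h^y_\xi$ and $p=\nabla h(z)-\nabla h(z^*)$. Then $F=p+B_\xi(z-z^*)$ and $\|B_\xi\|\le L$. The function $h$ is convex and $L$-smooth, and $B_\xi$ is skew-symmetric. Hence
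$$\|p\|^2\le L\langle p,z-z^*\rangle=L\langle F,z-z^*\rangle.\tag{6}$$

(a) The mixed difference $f_\xi(x+s,y+t)-f_\xi(x+s,y)-f_\xi(x,y+t)+f_\xi(x,y)$ equals $s^\top A_\xi t$. So $QB_\xi^\top\tilde g_0$ is found exactly from $2k+2$ further values. The total is $3k+3\le m$, and $k\ge m/8$.

We have
$$\langle B_\xi^\top F,z-z^*\rangle=\langle F,F-p\rangle\ge\tfrac12\|F\|^2-\tfrac12\|p\|^2.$$
By (6), the direction (4) satisfies
$$\langle\mathbb Eg,z-z^*\rangle\ge M+\frac{H-LM}{2L\sqrt\omega}\ge\frac M2+\frac H{2L\sqrt\omega},\qquad\mathbb E\|g\|^2\le4\omega H .$$
So (2) holds with $\gamma=1/(8L\omega^{3/2})$.

(b) Put $a=\langle F,\Pi u\rangle$, $a'=\langle p,\Pi u\rangle$ and $q=B_\xi^\top\Pi u$. The argument of $\varphi_\theta$ in (5) equals $a+\theta\langle q,v\rangle/\lambda$. Also $\langle q,z-z^*\rangle=a-a'$. By (F1),
$$\lambda\langle\mathbb Eg_2,z-z^*\rangle=\mathbb E\Big[(a-a')\int_{\theta_0}^{\theta_1}I\,d\theta\Big],\qquad I=\mathbf 1\{\theta<a+\theta\langle q,b\rangle/\lambda<2\theta\}.$$
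If $|\langle q,b\rangle|\le\lambda/50$, Lemma A.1 bounds the bracket from below by
$$0.47a_+^2-0.53a_+|a'|-\theta_0(|a|+|a'|)\ \ge\ 0.2a_+^2-0.05a^2-a'^2-6\theta_0^2 .$$

For $C_1\ge100$, (F2) shows that the opposite event has probability at most $2e^{-2\Lambda}=2\theta_0^2/\theta_1^2$. The bracket and its lower bound are always $O(\theta_1^2)$ in absolute value. Moreover $\mathbb Ea^2=2\mathbb Ea_+^2=\|F\|^2/(2d)$ and $\mathbb Ea'^2\le\|p\|^2/d$. Averaging over $\xi$ and using (6),
$$\langle\mathbb Eg_2,z-z^*\rangle\ge\frac H{40\lambda d}-\frac{LM}{\lambda d}-\frac{C\theta_0^2}\lambda .$$

The same split with $v$ in place of $b$ gives $\mathbb E\|g_2\|^2\le\Lambda(dH+d^2\theta_0^2)$. Hence $\mathbb E\|g_0+g_2\|^2\le4\Lambda dH+2\Lambda\mu^2\varepsilon$. Since $\lambda d\ge C_1L$, condition (2) holds for large $C_1$ with $\gamma=1/(160\Lambda\lambda d^2)$. ∎

### A.4 Lower bound for general coupling: missing proofs

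Let $n$ exceed a large absolute constant. Put $D=\lfloor n/2\rfloor$ and $b=5\sqrt{\ln n}$, and fix $\nu\in[b^2/n,1/4]$.

**The instance.** Draw independent standard Gaussian $G\in\mathbb R^{n\times D}$ and $w\in\mathbb R^n$, and a uniform unit vector $v\in\mathbb R^n$. Let $x^*$ be the normalized projection of $w$ onto $\ker G^\top$. Call these parameters *good* if
$$\|G\|\le3\sqrt n,\qquad\|w\|\le2\sqrt n,\qquad\langle w,x^*\rangle\ge\sqrt n/2 .$$
Since $\langle w,x^*\rangle^2$ is $\chi^2_{n-D}$, they are good with probability $1-o(1)$.

A sample is $\zeta=(\zeta_0,\dots,\zeta_{D+1})\sim\mathcal N(be_0,I)$, where $e_0$ is the first coordinate vector. Call it *good* if $0\le\zeta_0\le2b$, $|\zeta_1|\le b$ and $\|\zeta\|\le2\sqrt n$. Otherwise replace it by $0$. Define
$$a(x)=(b,G^\top x),\qquad\Phi(x)=(\|a(x)\|,a(x))\in\mathbb R^{D+2},$$
$$\phi_\zeta(x)=\frac{\langle\zeta,\Phi(x)\rangle}n+2\nu\sqrt{1+\|x\|^2}-\frac{22\nu}{\sqrt n}\langle w,x\rangle,$$
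$$h=\sqrt{\nu+\|y-tv\|^2},\qquad U(y,t)=\tfrac12(h+\sqrt\nu\,t)^2,$$
$$\Psi=(1-t)\phi_\zeta(x)-t\nu\langle x^*,x\rangle-U(y,t),\qquad f_\zeta(x,y)=\frac\nu2\big(\|x\|^2-\|y\|^2\big)+\max_{t\in[0,1]}\Psi .$$

**Lemma A.4.** For good parameters the following hold.

(i) Every $f_\zeta$ is $\nu$-strongly convex-concave and $L_0$-smooth, where $L_0$ is an absolute constant.

(ii) All $F_\zeta$ vanish at $(x^*,y^*)$, where $y^*=(1-\eta)v$ for some $\eta\in[0,\nu]$.

(iii) Suppose that
$$\langle\zeta,\Phi(x)\rangle\ge0,\qquad\langle v,y\rangle\le\sqrt\nu\,\|y\|,\qquad\langle w,x\rangle\le\sqrt n\,\|x\|/22 .\tag{7}$$
Then $f_\zeta(x,y)$ equals
$$f^0_\zeta(x,y):=\phi_\zeta(x)+\tfrac\nu2(\|x\|^2-\|y\|^2)-\tfrac12(\nu+\|y\|^2).$$

*Proof.* (i) The function $\phi_\zeta$ is convex because $\zeta_0\ge0$. The function $U$ is jointly convex for $t\ge0$, being half the square of a nonnegative convex function. So $\Psi$ is convex in $x$ and jointly concave in $(y,t)$. Hence $\max_t\Psi$ is convex-concave.

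The first term of $\phi_\zeta$ has gradient norm at most $\sqrt2\|\zeta\|\|G\|/n\le9$ and Hessian norm at most $\zeta_0\|G\|^2/(bn)\le18$. Its other terms also have bounded first and second derivatives. Next,
$$U=\tfrac12h^2+\sqrt\nu\,th+\tfrac12\nu t^2 .$$
As a function of $y-tv$, $h$ has gradient norm at most $1$ and Hessian norm at most $\nu^{-1/2}$. So for $t\in[0,1]$ the Hessian of $\Psi$ in $(x,y,t)$ is bounded by an absolute constant. Also
$$-\partial_t^2\Psi=\partial_t^2U\ge(1-\sqrt\nu)^2\ge\tfrac14 .$$
The maximizer $t(z)$ is therefore unique and $C$-Lipschitz. By Danskin's theorem the gradient of $\max_t\Psi$ is $\nabla_z\Psi(z,t(z))$, which is $C$-Lipschitz.

(ii) We have
$$\partial_t\Psi=-\phi_\zeta(x)-\nu\langle x^*,x\rangle-(h+\sqrt\nu\,t)\Big(\sqrt\nu-\frac{\langle y-tv,v\rangle}h\Big).\tag{8}$$
By continuity, some $\eta\in[0,\nu]$ solves $(1+\sqrt\nu/h)\eta=\nu(1-\eta)$ with $h=\sqrt{\nu+\eta^2}\le2\sqrt\nu$. At $(y^*,1)$ the last product in (8) equals $(h+\sqrt\nu)\sqrt\nu+\nu(1-\eta)\le4\nu$. Since $\Phi(x^*)=(b,b,0)$,
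$$\phi_\zeta(x^*)\le3b^2/n+3\nu-11\nu\le-5\nu .$$
Thus $\partial_t\Psi(x^*,y^*,1)\ge0$, and $t(z^*)=1$. Then $\nabla_xf_\zeta(z^*)=\nu x^*-\nu x^*=0$, and $\nabla_yf_\zeta(z^*)=0$ by the equation for $\eta$.

(iii) Under (7), $\phi_\zeta(x)\ge\nu\|x\|$ and $\langle y,v\rangle\le\sqrt\nu\,h$ at $t=0$. So (8) is nonpositive at $t=0$, and $t(z)=0$. ∎

Consider now the *model experiment*, in which queries are answered by $f^0_\zeta$ with untruncated Gaussian $\zeta$. It does not involve $v$. Put $\delta=10^{-4}$.

**Lemma A.5.** After $K$ rounds of a deterministic two-point method in the model experiment,
$$I(w;\text{transcript})\le\tfrac12\delta n+CK\nu^2.$$

*Proof.* For a regular density $\pi$ of $\vartheta=(G,w)$, let $S_G=\nabla_G\ln\pi\in\mathbb R^{n\times D}$ and $S_w=\nabla_w\ln\pi$. Define the $n\times n$ matrix
$$\mathcal J(\pi)=\mathbb E_\pi\Big[\frac\delta DS_GS_G^\top+S_wS_w^\top\Big].$$
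It is a linear function of $\mathcal F(\pi)$. It is positive definite, since a density cannot be constant along a direction. For the prior, $\mathcal J=(1+\delta)I$.

Fix a history with posterior $\pi$ and write $\mathcal J=\mathcal J(\pi)$. Let $X=[x,x']$ hold the $x$-parts of the next two queries. We may assume $x\ne x'$, by giving the method an extra point otherwise.

*Step 1: the information in one round.* Up to known terms, the observation is
$$o=Y^\top\zeta-22\nu\sqrt n\,X^\top w,\qquad Y=[\Phi(x),\Phi(x')].$$
Given $\vartheta$, it is Gaussian with covariance $\Gamma=Y^\top Y$. This matrix is invertible outside the thin set $\{G^\top(x-x')=0\}$. Let $g=\Gamma^{-1/2}(o-\mathbb E[o|\vartheta])\sim\mathcal N(0,I_2)$. Differentiating the Gaussian log-density gives
$$s_w=-22\nu\sqrt n\,X\Gamma^{-1/2}g,\qquad\Sigma:=\nabla_Y\ln\mathcal L=\big[Y\Gamma^{-1/2}(gg^\top-I)+be_0g^\top\big]\Gamma^{-1/2}.$$
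The columns of $Y\Gamma^{-1/2}$ are orthonormal, so $\mathbb E[\Sigma^\top\Sigma|\vartheta]\preceq Cb^2\Gamma^{-1}$.

Let $J_x$ be the Jacobian of $\Phi(x)$ with respect to $G^\top x$, so $\|J_x\|\le\sqrt2$. With $\Sigma_2$ the second column of $\Sigma$,
$$s_G=X\Sigma^\top J_x+x'\Sigma_2^\top(J_{x'}-J_x).$$
Let $\varrho$ be the cosine of the angle between $a(x)$ and $a(x')$. Then $\|J_{x'}-J_x\|^2\le2(1-\varrho)$. The angle $\alpha$ between $\Phi(x)$ and $\Phi(x')$ has cosine $(1+\varrho)/2\ge0$, so $\sin^2\alpha\ge(1-\varrho)/2$. Hence
$$\|J_{x'}-J_x\|^2(\Gamma^{-1})_{22}=\frac{\|J_{x'}-J_x\|^2}{\Gamma_{22}\sin^2\alpha}\le\frac4{\Gamma_{22}} .$$
Also $x'x'^\top/\Gamma_{22}\preceq X\Gamma^{-1}X^\top$. It follows that $\mathbb E[s_Gs_G^\top|\vartheta]\preceq Cb^2X\Gamma^{-1}X^\top$. Since $b^2/n\le\nu^2n$,
$$\mathbb E\Big[\frac\delta Ds_Gs_G^\top+s_ws_w^\top\,\Big|\,\vartheta\Big]\preceq C\nu^2n\,X\Gamma^{-1}X^\top.\tag{9}$$

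*Step 2: Hardy's inequality.* Write $X=ET$, where $E=[e_1,e_2]$ satisfies $E^\top\mathcal J^{-1}E=I_2$. Put $W=E^\top GG^\top E$. From $\Gamma\succeq T^\top WT$ we get $T\Gamma^{-1}T^\top\preceq W^{-1}$. Therefore
$$\operatorname{tr}(\mathcal J^{-1}X\Gamma^{-1}X^\top)\le\operatorname{tr}W^{-1}=\rho_1^{-2}+\rho_2^{-2}.$$
Here $\rho_1$ is the distance from $G^\top e_1$ to the line spanned by $G^\top e_2$, and $\rho_2$ is defined symmetrically.

Use coordinates $G=G_0+\mathcal J^{-1}e_1q^\top$ with $G_0^\top e_1=0$. Then $G^\top e_1=q$, and $G^\top e_2$ does not depend on $q$. Apply Lemma A.2 with $\beta=1$ to $\sqrt\pi$, as a function of the component of $q$ orthogonal to $G^\top e_2$. Integrating over the remaining variables gives
$$\mathbb E_\pi\rho_1^{-2}\le\frac{\mathbb E_\pi\|S_G^\top\mathcal J^{-1}e_1\|^2}{(D-3)^2}\le\frac D{\delta(D-3)^2}\le\frac Cn .$$
The same bound holds for $\rho_2$.

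*Step 3: summation.* By (9) and Step 2, Lemma A.3 applies and gives
$$\mathbb E\operatorname{tr}\big(\mathcal J^{-1}(\mathcal J(\pi^+)-\mathcal J)\big)\le C\nu^2.$$
Since $\ln\det$ is concave, the final posterior satisfies $\mathbb E\ln\det\mathcal J(\pi_K)\le\delta n+CK\nu^2$. The $w$-marginal of $\pi_K$ has score $\mathbb E[S_w|w]$, so its Fisher matrix is at most $\mathcal J(\pi_K)$. The claim follows from (F3). ∎

**Proof of Theorem 3.** Take $K=\lfloor c_0n/\nu^2\rfloor\le n^3$, with $c_0$ so small that Lemma A.5 gives mutual information at most $\delta n$. Run a $K$-round method, with its seed fixed, in the model experiment.

- Each query is chosen before its sample is drawn, and $\langle\zeta,\Phi(x)\rangle\sim\mathcal N(b\|a(x)\|,2\|a(x)\|^2)$. So the first condition of (7) fails with probability at most $e^{-b^2/4}\le n^{-6}$ per query. A sample is bad with probability $O(n^{-6})$.
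- The vector $v$ is independent of the run. So the second condition fails with probability at most $e^{-n\nu/2}\le n^{-6}$, for each query and for the output.
- If $w$ were independent of the transcript, the third condition would fail for some query with probability at most $2Ke^{-n/968}$. By (F4), its actual failure probability is at most $968\delta+o(1)$.

So with probability at least $0.85$, the parameters and samples are good and none of these failures occurs. By Lemma A.4(iii) and induction over rounds, the run on $f_\zeta$ then coincides with the model run. Its output satisfies
$$\|\hat y-y^*\|\ge\sqrt{1-\nu}-\nu\ge\tfrac12 .$$

Now let $\kappa\ge4L_0$. Choose
$$\nu=\max\{L_0/\kappa,\ b^2/n\},\qquad p=\frac{L_0}{\kappa\nu}\le1,$$
and multiply each sample by an independent Bernoulli($p$) variable. Assumptions 1–3 hold with $L=L_0$, $\mu=L_0/\kappa$ and $R=\sqrt2$.

If $N\le K/(8p)$, at most $K$ samples are nonzero with probability at least $7/8$. A $K$-round method can simulate the coins and stop when this count is exceeded. So the $N$-round method has error at least $1/2$, with good parameters, with probability at least $0.7$. For some fixed good parameters its mean squared error therefore exceeds $R^2/12$. Hence
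$$N>\frac K{8p}\ge\frac{cn\kappa}\nu\ge c\,n\kappa\min\Big\{\kappa,\frac n{\ln n}\Big\}.$$

Rescaling the variables and the values gives arbitrary $L$ and $R$. If $\kappa$ or $n$ is below an absolute constant, the claim reads $N\ge cd\kappa$, which follows from Theorem 4 with $m=2$. ∎

### A.5 Lower bound for bilinear coupling: missing proofs

**Proof of Theorem 4.** Suppose first that $n<16m$. Take
$$f_\xi=\chi\tfrac L2(\|x-x^*\|^2-\|y\|^2),\qquad\chi\sim\text{Bernoulli}(1/\kappa),$$
with $x^*$ uniform on two opposite points of norm $R$. With probability $(1-1/\kappa)^N\ge e^{-2N/\kappa}$ all samples vanish. Hence $\varepsilon\ge R^2e^{-2N/\kappa}$, which is the claim in this case. From now on $n\ge16m$.

*Step 1: the instance.* Put
$$\nu=\max\{\sqrt m,\ 4\sqrt n/\kappa\}\le\sqrt n,\qquad p=\frac{4\sqrt n}{\kappa\nu}\le1.$$
Let $\chi\sim$ Bernoulli($p$). Let $A$ be a standard Gaussian $n\times n$ matrix conditioned on $\|A\|\le3\sqrt n$. With $a=\nu x^*+Ay^*$ and $a'=A^\top x^*-\nu y^*$, set
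$$f_\xi=\frac{\chi L}{4\sqrt n}\Big[\frac\nu2\|x\|^2-\frac\nu2\|y\|^2+x^\top Ay-\langle a,x\rangle-\langle a',y\rangle\Big].$$
Then
$$F_\xi(z)=\frac{\chi L}{4\sqrt n}\begin{pmatrix}\nu I&A\\-A^\top&\nu I\end{pmatrix}(z-z^*),$$
so Assumptions 1–3 hold whenever $\|z^*\|\le R$.

Draw the coordinates of $\sqrt d\,z^*/R$ independently, with density proportional to $(1-t^2)_+^4$. This prior $\pi_0$ is regular and supported in the ball. Writing $\mathcal I=\operatorname{tr}\mathcal F$, we have $\mathcal I(\pi_0)\le Cd^2/R^2$.

Fix the seed and all coins $\chi$. Until Step 4, drop the conditioning on $\|A\|$.

*Step 2: the likelihood of a round with $\chi=1$.* We reveal more than the values. At query $j$, extend orthonormal systems by one vector each, so that $x_j\in\operatorname{span}(u_1,\dots,u_j)$ and $y_j\in\operatorname{span}(v_1,\dots,v_j)$. A fixed rule picks the new vector when there is a choice. Reveal $u_i^\top Av_l$ for $i,l\le j$, together with $u_j^\top a$ and $v_j^\top a'$. These numbers determine the value.

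The observation of the round is
$$o=(Z,\alpha,\alpha')=(U^\top AV,\ U^\top a,\ V^\top a'),$$
where $U,V\in\mathbb R^{n\times m}$ are determined by $o$ and the history. Define
$$r=\|(I-VV^\top)y^*\|,\qquad g=(\alpha-\nu U^\top x^*-ZV^\top y^*)/r,$$
$$r'=\|(I-UU^\top)x^*\|,\qquad g'=(\alpha'+\nu V^\top y^*-Z^\top U^\top x^*)/r'.$$
For fixed $U,V$, the entries of $Z,g,g'$ are orthonormal linear functionals of $A$. So
$$\mathcal L(o|z^*)=\text{const}\cdot(rr')^{-m}\exp\big(-\tfrac12(\|Z\|_F^2+\|g\|^2+\|g'\|^2)\big).\tag{10}$$

The same formula holds for adaptive $U,V$. Indeed, each revealed block consists of linear functionals of $A$ selected from the earlier blocks. Its conditional density is thus the one for a fixed design, and these densities multiply to (10). By induction over queries, $z^*$ keeps a conditional density, so $r,r'>0$ almost surely.

*Step 3: the information in the round.* The gradient of $-m\ln r-\frac12\|g\|^2$ in $z^*$ is
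$$\frac1r\Big(\nu Ug,\ \ VZ^\top g+(\|g\|^2-m)\nabla_{y^*}r\Big),$$
where $\nabla_{y^*}r$ is a unit vector orthogonal to the columns of $V$. Its squared norm is at most $W/r^2$, with
$$W=(\nu^2+\|Z\|^2)\|g\|^2+\|g\|^4+m^2 .$$

We claim that $\mathbb E[W|z^*]\le Cm\nu^2$. Orthonormalize $x^*,u_1,\dots,u_m$ and $y^*,v_1,\dots,v_m$ in this order. Let $\widehat Z$ be the $(m+1)\times(m+1)$ matrix of $A$ in these two systems. Given $z^*$, each new pair of vectors is determined by earlier entries of $\widehat Z$. The new entries are orthonormal functionals of $A$, orthogonal to the earlier ones. So $\widehat Z$ is standard Gaussian. Since $\|Z\|,\|g\|\le\|\widehat Z\|$ and $\nu^2\ge m$, (F2) gives the claim.

Now fix $o$, $x^*$ and $V^\top y^*$. View $\beta=W\mathcal L$ as a function of $(I-VV^\top)y^*\in\mathbb R^{n-m}$. Along rays, $g$ is proportional to $1/r$, while $r'$ and $g'$ are constant. So $r^4W$ and $r^m\mathcal L$ are both nondecreasing.

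Let $\pi$ be the posterior before the round. Apply Lemma A.2 with $\psi=\sqrt\pi$ and exponent $m+4$, and integrate over the remaining variables:
$$\mathbb E\frac W{r^2}\le\frac1{(n-2m-6)^2}\int\pi\,\|\nabla\ln\pi\|^2\Big(\int W\mathcal L\,do\Big)dz^*\le\frac{Cm\nu^2}{n^2}\,\mathcal I(\pi).$$
The primed part of (10) is symmetric. Lemma A.3 therefore gives
$$\mathbb E\,\mathcal I(\pi^+)\le\Big(1+\frac{Cm\nu^2}{n^2}\Big)\mathcal I(\pi).$$

*Step 4: conclusion.* Suppose $K$ rounds have $\chi=1$. Apply Lemma A.2 with $\beta=1$ to the square root of the final posterior, centred at the output $\hat z$:
$$\mathbb E\|\hat z-z^*\|^{-2}\le\frac{\mathbb E\,\mathcal I(\pi_K)}{(d-2)^2}\le\frac C{R^2}\Big(1+\frac{Cm\nu^2}{n^2}\Big)^K .$$
Conditioning the $K$ matrices on $\|A\|\le3\sqrt n$ multiplies this expectation by at most $(1-e^{-n/2})^{-K}\le(1+C/n^2)^K$. Averaging over the seed and over $K\sim\mathrm{Bin}(N,p)$ gives, for the true instance,
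$$\mathbb E\|\hat z-z^*\|^{-2}\le\frac C{R^2}\exp\Big(\frac{CNpm\nu^2}{n^2}\Big).$$

By Jensen's inequality the left side is at least $1/\varepsilon$. It is at least $1/(2\varepsilon)$ even if the method only reaches accuracy $\varepsilon$ with probability $1/2$. Finally,
$$\frac{pm\nu^2}{n^2}=4\max\Big\{\frac{(m/n)^{3/2}}\kappa,\ \frac{4m}{n\kappa^2}\Big\}.$$
Taking logarithms proves the theorem for $\varepsilon\le cR^2$. ∎
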